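# Averaging Feasible GLS Estimators without a Convergence Rate for Cross-Fitted or Leave-One-Out Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Mallows averaging of feasible generalized least squares (FGLS) estimators from nested models with independent heteroskedastic errors. We assume that the smallest model risk diverges and that the first and last nonzero averaging weights are bounded away from zero. For the unweighted loss, the variances are also bounded and bounded away from zero. We show that any cross-fitted variance estimator whose relative error vanishes uniformly, however slowly, attains the loss of the best average based on the true variances. Any error moment above the second suffices, and the largest model may have as many regressors as there are observations. Under six moments, known variance bounds and conditions on the pilot fit and smoothing weights, the result extends to leave-one-out nearest neighbor estimates. The variance function then need only be measurable, provided that risk does not concentrate on a few observations. We also find the exact cost of keeping the own residual among $K$ neighbors. With an intercept, i.i.d. skewed errors and our conditions for uniform consistency, optimality holds if and only if $n/K^2$ is negligible relative to the smallest model risk.

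JEL classification: C14, C51, C52
Keywords: model averaging, FGLS, asymptotic optimality, cross-fitting, nearest neighbors

## 1 Introduction

Model averaging replaces the choice of one regression model by the choice of weights for several. Its usual justification is asymptotic optimality in the sense of Li (1987): the loss at the estimated weights is equivalent to the smallest attainable loss. Hansen (2007) proves this property for least squares estimators of nested models, with weights on a grid of mesh $1/N$ chosen by Mallows' criterion.

Liu, Okui and Yoshimura (2013, LOY hereafter) extend the method to generalized least squares (GLS) and FGLS estimators under heteroskedasticity. Their Theorems 3 and 4 show that the feasible average does as well as the best average based on the true variances. These theorems require $4(N+1)$ moments, several design conditions and a uniformly $\sqrt n$-consistent variance estimator. They also require the size $k_M$ of the largest model to be $o(\sqrt n)$ and negligible relative to the optimal risk. Under the last condition the largest model alone is asymptotically optimal for the weighted risk, so there is no trade-off between bias and variance. LOY leave nonparametric variance estimation open.[^1]

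The closest later result is Theorem 2 of Cheng, Ing and Yu (2015), which concerns stationary errors and the weighted loss. Let $\rho_n$ be the smallest risk of a single model and $\delta_n$ the spectral norm error of the estimated inverse covariance matrix. They allow up to $N$ nonzero continuous weights, each bounded away from zero. They need more than $4N$ moments and $n\delta_n^2=o(\rho_n^{1-2\vartheta})$, where $\vartheta>0$ depends on the number of moments. Their Remark 9 suggests that a condition of this type is indispensable. For homoskedastic least squares, Wan, Zhang and Zou (2010), Zhang (2021), Peng, Li and Yang (2025) and Peng (2025) treat the whole simplex. They require the optimal risk to be large relative to the complexity of the candidate set, and the last two papers impose explicit rates on the estimated variance.

This paper shows that, for independent errors, a rate is needed only to control the dependence of the estimated variances on the errors being weighted. Throughout, the models are nested, $\rho_n\to\infty$, and the first and last nonzero weights are bounded away from zero. This class of weights contains those of Hansen, of LOY, and of Cheng, Ing and Yu.

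Our first result, Theorem 1, gives optimality for every cross-fitted variance estimator whose relative error vanishes uniformly. A bounded relative error that vanishes in a risk-weighted mean square is also enough. For an arbitrary estimator with uniform relative error $\delta_n\to0$, the theorem needs $n\delta_n^2=o(\rho_n)$, and we show that this cannot be improved. It uses $p>2$ moments whatever the value of $N$, allows $k_M=n$, and needs bounds on the variances only for the unweighted loss. All four theorems of LOY are special cases.

Our second result, Theorem 2, covers a clipped version of the estimator of Robinson (1987), computed from full-sample residuals. It needs six moments and conditions on the pilot fit and the smoothing weights. The smoothing bias may vanish arbitrarily slowly.

Our third result, Theorem 3, concerns the variant that keeps the own residual among $K$ neighbors, as in the simulations of LOY. With an intercept, i.i.d. errors of skewness $\gamma\ne0$, and our conditions for uniform consistency, this adds $\gamma^2n/K^2$ to the loss, whatever the averaging weights.

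Several ideas are borrowed. Cheng, Ing and Yu (2015) use a lower bound on the weights to reduce averaging risks to selection risks. Carroll (1982) and Robinson (1987) establish adaptation to unknown heteroskedasticity in one correctly specified model of fixed dimension. For cross-fitting and own-observation bias, see Schick (1986) and Newey and Robins (2018). Chen, Syrgkanis and Austern (2022) use stability in place of sample splitting, and Kneip (1994) exploits ordering to obtain uniform bounds. Our contribution is to obtain adaptation simultaneously over misspecified models of all dimensions, accurately enough for the choice of weights.

Section 2 defines the estimators. Section 3 gives the optimality theorems, Section 4 examines the sharpness of their conditions, and Section 5 closes the paper. All proofs are in the Appendix.

[^1]: The journal version, Liu, Okui and Yoshimura (2016), also allows nonparametric variance estimates. Its conditions were not available to us for comparison, and we do not claim that allowing such estimates is in itself new. Theorem and assumption numbers attributed to LOY refer to the 2013 paper.

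## 2 Model averaging based on FGLS estimators

We observe $Y=\mu+e\in\mathbb R^n$. The errors are independent with mean zero and variances $\sigma_i^2>0$. Let $\Omega=\operatorname{diag}(\sigma_i^2)$ and $z=\Omega^{-1/2}e$. We condition on the regressors, and all objects may depend on $n$.

Model $m$ has an $n\times k_m$ regressor matrix $X_m$ of full column rank. The column spaces are nested, and $1\le k_1\le\dots\le k_M\le n$. Given positive estimates $\hat\Omega=\operatorname{diag}(\hat\sigma_i^2)$, the GLS and FGLS fits are
$$\hat\mu_m=X_m(X_m'\Omega^{-1}X_m)^{-1}X_m'\Omega^{-1}Y,\qquad \hat\mu_m^F=X_m(X_m'\hat\Omega^{-1}X_m)^{-1}X_m'\hat\Omega^{-1}Y.$$
For $W=(w_1,\dots,w_M)'$ in the unit simplex $\mathcal H_M$, put $\hat\mu(W)=\sum_m w_m\hat\mu_m$ and $\hat\mu^F(W)=\sum_m w_m\hat\mu^F_m$. With $\|x\|_H^2=x'H^{-1}x$ and $H\in\{I_n,\Omega\}$, the losses and the risk are
$$L_H(W)=\|\hat\mu(W)-\mu\|_H^2,\qquad L^F_H(W)=\|\hat\mu^F(W)-\mu\|_H^2,\qquad R_H(W)=EL_H(W).$$

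Let $P_m$ be the orthogonal projection on the columns of $\Omega^{-1/2}X_m$, and let $h_{mi}$ be its $i$th diagonal element. Define
$$b_m=(I_n-P_m)\Omega^{-1/2}\mu,\qquad r_{mi}=h_{mi}+b_{mi}^2,\qquad r_m=\sum_ir_{mi}=k_m+\|b_m\|^2,$$
and $\rho_n=\min_mr_m\ge1$. Thus $r_m$ is the weighted risk of model $m$, and $r_{mi}$ is the part due to observation $i$. As in Hansen (2007), nesting gives
$$R_\Omega(W)=\sum_{m,l}w_mw_l\left(k_{\min(m,l)}+\|b_{\max(m,l)}\|^2\right).\tag{1}$$
In particular $R_\Omega(W)\ge r_M-k_M$, which explains the remark on the largest model in the Introduction.

Let $\mathcal H_M(N)$ contain the weights whose entries are multiples of $1/N$. For $\tau\in(0,1]$, let
$$\mathcal H_M^\tau=\{W\in\mathcal H_M:\text{ the first and last nonzero entries of $W$ are at least }\tau\}.$$
The intermediate entries are unrestricted, and $\mathcal H_M(N)\subset\mathcal H_M^{1/N}$.

## 3 Choice of the weighting vector

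We use the two criteria of LOY without modification:
$$C^F_{I_n}(W)=\|Y-\hat\mu^F(W)\|^2+2\sum_mw_m\operatorname{tr}\left(X_m(X_m'\hat\Omega^{-1}X_m)^{-1}X_m'\right),$$
$$C^F_\Omega(W)=\|Y-\hat\mu^F(W)\|^2_{\hat\Omega}+2\sum_mw_mk_m.$$
Fix $\tau$, and let $\mathcal W_n$ be any nonempty, closed and nonrandom subset of $\mathcal H_M^\tau$. Let $\hat W_H$ minimize $C_H^F$ over $\mathcal W_n$. Section 3.1 treats a general variance estimator, and Section 3.2 treats local averages of squared residuals.

### 3.1 Mallows' criteria with a general variance estimator

Write $a_i=\sigma_i^2/\hat\sigma_i^2$. Let $E_l$ denote integration over $e_l$ with the other errors held fixed, and let $\nabla_lZ=Z-E_lZ$. Our assumptions are as follows.

**Assumption 1.** *There are constants $p>2$ and $\kappa<\infty$ such that $E|z_i|^p\le\kappa$ for all $i$.*

**Assumption 2.** *$\rho_n\to\infty$.*

**Assumption 3.** *There are constants such that $0<c_0\le\sigma_i^2\le c_1<\infty$ for all $i$.*

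**Assumption 4.** *For some constant $C_a$, $P(C_a^{-1}\le a_i\le C_a\text{ for all }i)\to1$. Moreover,*
$$\Delta_n\equiv\max_m\frac1{r_m}\sum_ir_{mi}(a_i-1)^2\to_p0.$$

**Assumption 5.** *There are uniformly bounded functions $\tilde a_1,\dots,\tilde a_n$ of $e$ such that*
$$\sum_i(1+z_i^2)(a_i-\tilde a_i)^2=o_p(\rho_n),\tag{2}$$
*and one of the following holds.*

*(a) The observations are split into a bounded number of nonrandom folds, and $\tilde a_i$ does not depend on the errors in the fold containing $i$.*

*(b) Each $\tilde a_i$ does not depend on $e_i$, and $\iota_n\equiv\max_i\sum_lE(\nabla_l\tilde a_i)^2=o(1/\log n)$.*

Assumption 4 is consistency without a rate. It holds for every design and every $\mu$ if $\max_i|a_i-1|\to_p0$. Assumption 5 restricts dependence rather than accuracy, because $\tilde a_i$ need not be close to one. Nonrandom $\tilde a_i$ satisfy (a) with a single fold.

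**Theorem 1.** *Suppose that Assumptions 1, 2, 4 and 5 hold. Then, for $H=\Omega$,*
$$\frac{L_H^F(\hat W_H)}{\inf_{W\in\mathcal W_n}L_H(W)}\to_p1\qquad\text{and}\qquad\frac{L_H^F(\hat W_H)}{\inf_{W\in\mathcal W_n}R_H(W)}\to_p1.\tag{3}$$
*If Assumption 3 also holds, then (3) holds for $H=I_n$.*

Taking $\tilde a_i=\min(a_i,C_a)$ or $\tilde a_i=1$ gives two useful cases.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if $H=I_n$. Then (3) holds in either of the following cases.*

*(i) Assumption 4 holds, and $\hat\sigma_i^2$ is computed without the responses in the fold containing $i$, with a bounded number of nonrandom folds.*

*(ii) $\max_i|a_i-1|=O_p(\delta_n)$, where $\delta_n\to0$ and $n\delta_n^2=o(\rho_n)$.*

In case (i) the variances may be estimated by any method. The FGLS fits and the criteria still use the full sample. Case (ii) with $\delta_n=n^{-1/2}$ contains Theorems 1–4 of LOY and shows that their Assumptions 3, 6, 7, 8 and 10 can all be deleted.

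### 3.2 Nonparametric variance estimation

Let $\Pi$ be a nonrandom orthogonal projection of rank $q$, such as the hat matrix of a pilot regression. Put $\hat e=(I_n-\Pi)Y$ and $\nu=(I_n-\Pi)\mu$. Let $K=K_n\ge1$, and take nonrandom smoothing weights with
$$0\le\omega_{il}\le C_\omega/K,\qquad\sum_l\omega_{il}=1,$$
where $C_\omega$ is a constant. Treating the bounds in Assumption 3 as known, define
$$s_i=\sum_l\omega_{il}\hat e_l^2,\qquad\hat\sigma_i^2=\min\{c_1,\max(c_0,s_i)\}.\tag{4}$$
The leave-one-out choice of Robinson (1987) has $\omega_{ii}=0$. Even then $\hat\sigma_i^2$ depends on $e_i$ through the pilot fit. Let $\bar\sigma_i^2=\sum_l\omega_{il}\sigma_l^2$ and $\lambda_n=1+\max_i\sum_l\omega_{il}\nu_l^2$.

We consider two alternative conditions for consistency.

**Assumption 6.** *$\max_i|\bar\sigma_i^2-\sigma_i^2|\to0$, $\max_i|\nu_i|\to0$, $q=o(K)$ and $n^{2/p}\log n=o(K)$.*

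**Assumption 7.** *$n^{-1}\sum_i(\bar\sigma_i^2-\sigma_i^2)^2\to0$, $q+\|\nu\|^2=o(n)$, $\max_l\sum_i\omega_{il}=O(1)$, and*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\max_m\frac1{r_m}\sum_ir_{mi}1\{nr_{mi}>Tr_m\}=0.\tag{5}$$

Assumption 6 places no restriction on the candidate models. Assumption 7 asks only for accuracy on average, and in exchange (5) prevents risk from concentrating on a few observations. Condition (5) holds if $\max_{m,i}nr_{mi}/r_m=O(1)$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $p\ge6$, and that*
$$\lambda_n\log n=o(K),\qquad\sum_i\omega_{ii}^2(1+\nu_i^2)+\frac{q\lambda_n}K=o(\rho_n).\tag{6}$$
*Then the estimator (4) satisfies Assumption 5. If Assumption 6 or Assumption 7 also holds, then (3) holds for both losses.*

Under Assumption 6, condition (6) reduces to $\sum_i\omega_{ii}^2=o(\rho_n)$. This is automatic for leave-one-out weights.

To illustrate Assumption 7, take the i.i.d. sampling model of LOY, in which $\mu_i=\sum_j\theta_jx_{ij}$ converges in mean square. Let $\sigma_i^2=\sigma^2(v_i)$, where $v_i\in\mathbb R^d$ is a subvector of the regressors with a density, and $\sigma^2(\cdot)$ is any Borel function with values in $[c_0,c_1]$. Give equal weight to the $K=\lceil n^{3/4}\rceil$ nearest other points, and use the first $\lceil n^{1/2}\rceil$ regressors in the pilot.

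Then $\|\nu\|^2=o_p(n)$ and $\lambda_n\le1+\|\nu\|^2/K=o_p(n^{1/4})$, which gives (6). Nearest neighbor regression is mean square consistent for every bounded regression function when $K\to\infty$ and $K/n\to0$. Also, each point is a neighbor of at most $C_dK$ others (Stone, 1977; Györfi et al., 2002, Chapter 6). Hence the first three conditions of Assumption 7 hold in probability, which suffices by passing to almost surely convergent subsequences. Only six conditional moments, Assumption 2 and (5) remain to be assumed.

## 4 Sharpness of the conditions

In this section we omit the subscript $H$ when $\Omega=I_n$.

### 4.1 The variance estimator

The term involving $\omega_{ii}$ in (6) reflects a real cost.

**Theorem 3.** *Let the errors be i.i.d. from a fixed distribution with variance one and $\gamma=Ee_i^3\ne0$. Suppose that Assumptions 1, 2 and 6 hold with $p\ge6$, and that the smallest model contains an intercept. Use (4) with $c_0<1<c_1$ and $\omega_{ii}=1/K$ for all $i$. Then*
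$$\sup_{W\in\mathcal H_M^\tau}\left|\frac{L^F(W)}{R(W)+\gamma^2n/K^2}-1\right|\to_p0.\tag{7}$$
*If $\mathcal W_n$ contains the unit vectors, then (3) holds if and only if $n/K^2=o(\rho_n)$. When this condition fails, no data-dependent choice from $\mathcal W_n$ satisfies (3).*

In the same setting with $\omega_{ii}=0$, Theorem 2 gives optimality however slowly $\rho_n$ diverges. LOY report in their footnote 3 that keeping the own observation works better in their simulations. Their errors are normal, so the skewness term in (7) does not arise there.

The rate in Corollary 1(ii) is also exact.

**Proposition 1.** *Let $\mu=0$, and let the errors be independent symmetric signs. Suppose that the smallest model contains an intercept and $k_1\to\infty$, so that $\rho_n=k_1$. Let $\hat\sigma_i^{-2}=1+\delta_ny_i$, where $0<\delta_n<1$ and $\delta_n\to0$. Then (7) holds with $n\delta_n^2$ in place of $\gamma^2n/K^2$. In particular, for $\mathcal W_n=\mathcal H_M(N)$, (3) fails unless $n\delta_n^2=o(\rho_n)$.*

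Nor can $\Delta_n$ in Assumption 4 be replaced by $n^{-1}\sum_i(a_i-1)^2$. Take $M=1$, $\Omega=I_n$, $X_1=(1,1,0,\dots,0)'$ and $\mu=(T_n,-T_n,0,\dots,0)'$ with $T_n\to\infty$. If $a_1=3$ and all other $a_i=1$, the GLS and FGLS losses are equivalent to $2T_n^2$ and $5T_n^2/2$.

### 4.2 The weight set

Theorem 1 is false with $\mathcal W_n=\mathcal H_M$. To see this, take $\mu=0$ and sign errors. Let $M=2$, let $X_2=I_n$, and let $X_1$ consist of its first $k_1<n$ columns, with $k_1\to\infty$. The choice $\hat\Omega=(1-\delta_n)I_n$ satisfies Assumptions 4 and 5 whenever $\delta_n\downarrow0$. Up to a positive factor and an additive constant, both criteria equal $(1-w_2)^2+2(1-\delta_n)w_2$. The minimizer is $w_2=\delta_n$, and its loss is $k_1+\delta_n^2(n-k_1)$. This can be of larger order than the optimal loss $k_1$.

For the weighted risk, restricting the weights costs little.

**Proposition 2.** *For every $N\ge1$,*
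$$\inf_{W\in\mathcal H_M(N)}R_\Omega(W)\le\frac{2N}{2N-1}\inf_{W\in\mathcal H_M}R_\Omega(W).$$
*Consequently, under Assumptions 1, 2, 4 and 5, there is a sequence $N_n\to\infty$ such that $\mathcal W_n=\mathcal H_M(N_n)$ gives $L^F_\Omega(\hat W_\Omega)/\inf_{W\in\mathcal H_M}R_\Omega(W)\to_p1$. The sequence may depend on the data-generating process.*

The case $N=1$ of the inequality is the bound for nested least squares in Cui and Yang (2026, Proposition 2). Peng, Li and Yang (2025) also study the cost of discretization.

## 5 Conclusion

For nested models with independent errors and diverging risk, the feasible Mallows criteria are optimal on $\mathcal H_M^\tau$ under Assumptions 1–5, with no restriction on model size. Cross-fitting removes the need for a convergence rate of the variance estimator. So does leaving out the own residual, under the conditions of Theorem 2. Without such protection, the thresholds $n\delta_n^2=o(\rho_n)$ and $n/K^2=o(\rho_n)$ cannot be improved in general. Dependent errors, nonnested models and the unweighted loss with unbounded variances are not covered.

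## A Mathematical appendix

The letter $C$ denotes constants that do not depend on $n$, on any index, or on the numbers $\varepsilon$ and $T$ below. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put
$$A=\operatorname{diag}(a_i),\qquad D=A-I_n,\qquad Y^*=\Omega^{-1/2}Y,\qquad f_m=\Omega^{-1/2}(\hat\mu_m-\mu)=P_mz-b_m.$$
Let $S=I_n$ if $H=\Omega$, and $S=\Omega$ if $H=I_n$. In the second case Assumption 3 is in force, so always $C^{-1}I_n\le S\le CI_n$. Assumptions 1 and 2 are maintained in all lemmas.

We use two standard inequalities. The first is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). For a square integrable function $Z$ of $z$,
$$\operatorname{Var}Z\le\sum_lE(\nabla_lZ)^2=\sum_lE(Z-Z^{(l)})_+^2,$$
where $Z^{(l)}$ is computed with $z_l$ replaced by an independent copy $z_l^\circ$. The second is $E|x'z|^p\le C\|x\|^p$ for nonrandom $x$ (Whittle, 1960, Theorem 2).

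### A.1 Lemmas for the proof of Theorem 1

For $j\ge0$, let $t_j=2^j\rho_n$, $\mathcal M_j=\{m:r_m\le t_j\}$ and $m_j=\max\mathcal M_j$. Let $J$ be the first $j$ with $m_j=M$. Since $r_M\le n+\rho_n$, we have $J=O(\log n)$.

If $j$ is the first index with $m\in\mathcal M_j$, then $t_j\le2r_m$. Replacing this index by $\min(j,J)$ shows that
$$\text{for every $m$ there is $j\le J$ with $m\le m_j$ and $t_j\le2r_m$.}\tag{8}$$

Call $Z$ a *statistic of level $t$* if $Z=F(Bz)^2$, where $F\ge0$ is convex and 1-Lipschitz, $B$ is nonrandom, $\|B\|_{op}\le C$, and $\|B\|_F^2+F(0)^2\le Ct$.

**Lemma 1.** *A statistic of level $t\ge1$ satisfies $E|Z-EZ|\le Ct^{1/2+1/p}$. Hence, if each $\mathcal Z_j$ is a family of at most $n_0$ statistics of level $t_j$,*
$$E\sup_{j\ge0}\max_{Z\in\mathcal Z_j}\frac{|Z-EZ|}{t_j}\le Cn_0\,\rho_n^{1/p-1/2}.$$

*Proof.* The convex function $\phi(z)=F(Bz)$ has a subgradient $g=B'v$ with $\|v\|\le1$. Thus $\sum_lg_l^2\le C$ and $g_l^2\le(B'B)_{ll}$. Convexity gives $(\phi-\phi^{(l)})_+\le|g_l||z_l-z_l^\circ|$. For any $u>0$, the Efron–Stein inequality therefore yields
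$$\operatorname{Var}\phi\le E\sum_lg_l^2(1+z_l^2)\le C(1+u)+\sum_l(B'B)_{ll}E\left(z_l^21\{z_l^2>u\}\right)\le C(1+u+tu^{1-p/2}).$$
Taking $u=t^{2/p}$ gives $\operatorname{Var}\phi\le Ct^{2/p}$. Also $E\phi^2\le2F(0)^2+2\|B\|_F^2\le Ct$. If $\phi^\circ$ is an independent copy of $\phi$, then
$$E|Z-EZ|\le E|(\phi-\phi^\circ)(\phi+\phi^\circ)|\le(2\operatorname{Var}\phi)^{1/2}(4E\phi^2)^{1/2}\le Ct^{1/2+1/p}.$$
The second claim follows by summing a geometric series. □

**Lemma 2.** *The following hold uniformly in $m$ and $m'$:*

*(i) $\|P_mz\|^2+\|P_mSz\|^2+\|f_m\|^2=O_p(r_m)$;*

*(ii) $f_m'Sf_{m'}-E(f_m'Sf_{m'})=o_p(r_m+r_{m'})$;*

*(iii) $z'Sf_m-\operatorname{tr}(SP_m)=o_p(r_m)$;*

*(iv) under Assumption 4, $\|Df_m\|^2=o_p(r_m)$.*

*Proof.* For (i), apply Lemma 1 to $\|P_{m_j}z\|^2$ and $\|P_{m_j}Sz\|^2$. Then use (8), the monotonicity of $\|P_mx\|$ in $m$, and $\|f_m\|^2=\|P_mz\|^2+\|b_m\|^2$.

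For the other parts, fix $\varepsilon\in(0,1)$. The map $m\mapsto k_m-\|b_m\|^2$ is nondecreasing and sends $\mathcal M_j$ into $[-t_j,t_j]$. Cutting this interval into pieces of length at most $\varepsilon t_j$ splits $\mathcal M_j$ into at most $3/\varepsilon$ cells. Call the smallest index $l$ of a cell its leader. Let $l^+$ be the largest index of the cell, and put $U=P_{l^+}-P_l$. Then
$$E\|UY^*\|^2=k_{l^+}-k_l+\|b_l\|^2-\|b_{l^+}\|^2\le\varepsilon t_j,\qquad E\|USz\|^2\le C\varepsilon t_j.$$
For $m$ in the cell, $f_m-f_l=(P_m-P_l)Y^*$ lies in the range of $U$ and has norm at most $\|UY^*\|$. By Lemma 1, with probability tending to one,
$$\|f_m-f_l\|^2\le2\varepsilon t_j,\qquad|z'S(f_m-f_l)|\le C\varepsilon t_j\tag{9}$$
for all levels, cells and members $m$. In addition, $E\|f_m-f_l\|^2\le\varepsilon t_j$ and $|\operatorname{tr}(S(P_m-P_l))|\le C\varepsilon t_j$.

For leaders $l,l'$ of level $j$, we have
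$$4f_l'Sf_{l'}=\|S^{1/2}(f_l+f_{l'})\|^2-\|S^{1/2}(f_l-f_{l'})\|^2,$$
$$4z'Sf_l=\|P_l(S+I_n)z\|^2-\|P_l(S-I_n)z\|^2-4z'Sb_l.$$
Each squared norm is a statistic of level $t_j$. Moreover $E|z'Sb_l|\le C\sqrt{t_j}$, and $\sum_jt_j^{-1/2}\to0$. Hence both left sides differ from their means by $o_p(t_j)$, uniformly over levels and leaders.

By (9) and (i), the left sides of (ii) and (iii) are therefore at most $(C\sqrt\varepsilon+o_p(1))t_j$ in absolute value, uniformly over $j$ and $m,m'\in\mathcal M_j$. Choose the first level containing the indices concerned, and let $\varepsilon\downarrow0$. This proves (ii) and (iii).

For (iv), fix $T\ge1$. For a leader $l$, let $d_l$ be the distance from $P_lz$ to the box $\{x:|x_i|\le T\sqrt{h_{li}}\text{ for all }i\}$. The box is convex and contains zero, so $d_l^2$ is a statistic of level $t_j$. Whittle's inequality gives $E|(P_lz)_i|^p\le Ch_{li}^{p/2}$, and hence
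$$Ed_l^2\le\sum_iE\left((P_lz)_i^21\{|(P_lz)_i|>T\sqrt{h_{li}}\}\right)\le CT^{2-p}k_l.$$
Split $P_lz$ into its nearest point in the box and a remainder of norm $d_l$. This gives
$$\|Df_m\|\le(T+1)(\Delta_nr_l)^{1/2}+\|D\|_{op}\left(d_l+\|f_m-f_l\|\right).$$
By Assumption 4, Lemma 1 and (9), the right side is at most $(CT^{1-p/2}+C\sqrt\varepsilon+o_p(1))\sqrt{t_j}$, uniformly. Let $T\to\infty$ and $\varepsilon\downarrow0$. □

Part (iv) allows any dependence between $D$ and $z$. That dependence matters only for the vector $Dz$, which we measure by the seminorm
$$\|v\|_*=\max_m\left(\frac{\|P_mv\|}{\sqrt{r_m}}+\frac{|b_m'v|}{r_m}\right)\le\frac{2\|v\|}{\sqrt{\rho_n}}.$$
If $m\le m_j$, then $b_m-b_{m_j}$ lies in the range of $P_{m_j}$ and has norm at most $\sqrt{r_m}$. Thus (8) gives
$$\|v\|_*\le C\max_{j\le J}\left(\frac{\|P_{m_j}v\|}{\sqrt{t_j}}+\frac{|b_{m_j}'v|}{t_j}\right).\tag{10}$$

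**Lemma 3.** *(i) Suppose that $E(v'\Gamma v)\le\alpha_n\operatorname{tr}\Gamma$ for every nonrandom positive semidefinite $\Gamma$, where $\alpha_n\log n\to0$. Then $\|v\|_*\to_p0$.*

*(ii) Let $\tilde a_i$ be uniformly bounded and satisfy (a) or (b) of Assumption 5. Put $\tilde D=\operatorname{diag}(\tilde a_i-1)$, and suppose that*
$$\max_m\frac1{r_m}\sum_ih_{mi}(\tilde a_i-1)^2\to_p0.\tag{11}$$
*Then $\|\tilde Dz\|_*\to_p0$.*

*Proof.* For (i), take $\Gamma=P_{m_j}$ and $\Gamma=b_{m_j}b_{m_j}'$. Then (10) gives $E\|v\|_*^2\le C(J+1)\alpha_n\to0$.

Consider (ii) in case (a). It is enough to treat one fold $G$. Let $\tilde D_G$ retain the entries of $\tilde D$ in $G$. Conditionally on the errors outside $G$, this matrix is nonrandom, and $\|P_{m_j}\tilde D_Gz\|^2$ is a statistic of level $t_j$ with nonrandom constants. Its conditional mean is $\sum_{i\in G}h_{m_ji}(\tilde a_i-1)^2$, which is $o_p(t_j)$ uniformly in $j$ by (11). Lemma 1, applied conditionally, gives $\max_j\|P_{m_j}\tilde D_Gz\|^2/t_j\to_p0$. Also
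$$\sum_jE|b_{m_j}'\tilde D_Gz|/t_j\le C\rho_n^{-1/2}.$$
The claim follows from (10).

In case (b), put $\eta_i=\tilde a_i-E\tilde a_i$. The Efron–Stein inequality gives $E\eta_i^2\le\iota_n$. Since $h_{mi}$ is nondecreasing in $m$, (8) yields
$$E\max_mr_m^{-1}\sum_ih_{mi}\eta_i^2\le2(J+1)\iota_n\to0.$$
So the nonrandom numbers $E\tilde a_i$ satisfy (11), and case (a) applies to them. It remains to treat $v_i=\eta_iz_i$.

Because $\eta_i$ does not depend on $z_i$, we have $Ev_i^2\le\iota_n$. For $i\ne l$,
$$E(v_iv_l)=E\left[(\nabla_l\eta_i)z_i\,\eta_lz_l\right]=E\left[(\nabla_l\eta_i)z_i\,(\nabla_i\eta_l)z_l\right].$$
The first equality holds because $(E_l\eta_i)z_i\eta_l$ does not depend on $z_l$. The second holds because $(\nabla_l\eta_i)(E_i\eta_l)z_l$ does not depend on $z_i$. Since $|\Gamma_{il}|\le(\Gamma_{ii}\Gamma_{ll})^{1/2}$ and $\nabla_l\eta_i$ is independent of $z_i$,
$$|\Gamma_{il}E(v_iv_l)|\le\tfrac12\Gamma_{ii}E(\nabla_l\eta_i)^2+\tfrac12\Gamma_{ll}E(\nabla_i\eta_l)^2.$$
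Summing gives $E(v'\Gamma v)\le2\iota_n\operatorname{tr}\Gamma$, and (i) applies. □

### A.2 Proof of Theorem 1

*Proof.* We first compare the fits, then the criteria, and finally the minimizers. We work on the event that $C_a^{-1}\le a_i\le C_a$ for all $i$.

**Step 1.** Since $h_{mi}\le\min(1,r_{mi})$, Assumption 4 and (2) imply (11). Lemma 3 and (2) then give
$$\|Dz\|_*\le\|\tilde Dz\|_*+2\rho_n^{-1/2}\|(D-\tilde D)z\|\to_p0.\tag{12}$$
Let the columns of $O_m$ be an orthonormal basis of the range of $P_m$, and put $V_m=O_m(O_m'AO_m)^{-1}O_m'$. Then
$$V_m=P_mV_mP_m,\qquad V_mAP_m=P_m,\qquad\|V_m\|_{op}\le C_a,\qquad\Omega^{-1/2}\hat\mu_m^F=V_mAY^*.$$
As $(I_n-P_m)Y^*=z-f_m$, it follows that
$$g_m\equiv\Omega^{-1/2}(\hat\mu_m^F-\hat\mu_m)=V_mA(I_n-P_m)Y^*=V_mD(z-f_m).\tag{13}$$
By (12) and Lemma 2(iv), $\|g_m\|\le C_a(\|P_mDz\|+\|Df_m\|)=o_p(\sqrt{r_m})$, uniformly in $m$.

Write $f=\sum_mw_mf_m$, $g=\sum_mw_mg_m$ and $\bar r=\sum_mw_mr_m$. By convexity, $\|f\|^2=O_p(\bar r)$ and $\|g\|^2+\|Df\|^2=o_p(\bar r)$, uniformly over $\mathcal H_M$. We have $L_H=f'Sf$ and $L_H^F=(f+g)'S(f+g)$. Lemma 2(ii) therefore gives, uniformly,
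$$L_H(W)=R_H(W)+o_p(\bar r),\qquad L_H^F(W)=R_H(W)+o_p(\bar r).\tag{14}$$

**Step 2.** For $H=I_n$, expanding the square gives
$$C^F_{I_n}(W)-z'Sz=L^F_{I_n}(W)-2\sum_mw_m\left[z'Sf_m-\operatorname{tr}(SP_m)+z'Sg_m-\operatorname{tr}(S(V_m-P_m))\right].$$
The first difference in the bracket is $o_p(r_m)$ by Lemma 2(iii). Next, $|z'Sg_m|\le\|P_mSz\|\|g_m\|=o_p(r_m)$. Finally, $V_m-P_m=-V_mDP_m$, so
$$|\operatorname{tr}(S(V_m-P_m))|\le\|SV_m\|_F\|DP_m\|_F\le C\sqrt{k_m}\sqrt{\Delta_nr_m}=o_p(r_m).$$

For $H=\Omega$, the corresponding expansion is
$$C^F_\Omega(W)-z'Az=(f+g)'A(f+g)-2\sum_mw_m\left[z'f_m-k_m+z'Df_m+z'Ag_m\right].$$
By Step 1, the first term on the right equals $L_\Omega(W)+o_p(\bar r)$. Lemma 2(iii) handles $z'f_m-k_m$. The other two terms are $o_p(r_m)$ by (12) and Lemma 2(i), because
$$|z'Df_m|\le\|P_mDz\|\|P_mz\|+|b_m'Dz|,\qquad|z'Ag_m|\le(\|P_mz\|+\|P_mDz\|)\|g_m\|.$$
In both cases, therefore, there is a random variable $c_H$ free of $W$ such that, uniformly over $\mathcal H_M$,
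$$C_H^F(W)=c_H+R_H(W)+o_p(\bar r).\tag{15}$$

**Step 3.** Let $W\in\mathcal H_M^\tau$ have its first and last nonzero entries at $m_-$ and $m_+$. All terms in (1) are nonnegative, so
$$CR_H(W)\ge R_\Omega(W)\ge\tau^2\left(\|b_{m_-}\|^2+k_{m_+}\right)\ge\tau^2\bar r\ge\tau^2\rho_n.\tag{16}$$
By (14)–(16), the ratios $L_H/R_H$, $L_H^F/R_H$ and $(C_H^F-c_H)/R_H$ tend to one in probability, uniformly over $\mathcal W_n$. The last convergence gives $R_H(\hat W_H)/\inf_{\mathcal W_n}R_H\to_p1$. The first two then give (3). □

### A.3 Proof of Theorem 2

*Proof.* Put $Q=I_n-\Pi$, $\Lambda_i=\operatorname{diag}(\omega_{i1},\dots,\omega_{in})$, $\ell_i=Q\Lambda_i\nu$ and $\Gamma_i=Q\Lambda_iQ$. Then
$$s_i=\nu'\Lambda_i\nu+2\ell_i'e+e'\Gamma_ie,\qquad\|\ell_i\|^2\le\|\Lambda_i\nu\|^2\le\frac{C\lambda_n}K,\qquad\|\Gamma_i\|_F^2\le\frac CK.$$
Let $\tilde s_i$ be this polynomial with $e_i$ set to zero. The function $\psi(s)=1/\min\{c_1,\max(c_0,s)\}$ is bounded and Lipschitz, and $a_i=\sigma_i^2\psi(s_i)$. Define $\tilde a_i=\sigma_i^2\psi(\tilde s_i)$, which does not depend on $e_i$.

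**Step 1: condition (b).** For $l\ne i$,
$$\nabla_l\tilde s_i=2(\ell_i)_le_l+(\Gamma_i)_{ll}(e_l^2-\sigma_l^2)+2e_l\sum_{k\ne i,l}(\Gamma_i)_{lk}e_k.$$
A Lipschitz map increases a conditional variance by at most a constant factor. Hence
$$\iota_n\le C\max_i\left(\|\ell_i\|^2+\|\Gamma_i\|_F^2\right)\le C\lambda_n/K.$$
This is $o(1/\log n)$ by the first part of (6).

**Step 2: condition (2).** Let $u_i$ be the $i$th coordinate vector, so that $\|\Pi u_i\|^2=\Pi_{ii}$. We have
$$(\ell_i)_i-\omega_{ii}\nu_i=-(\Pi u_i)'\Lambda_i\nu,\qquad\Gamma_iu_i-\omega_{ii}u_i=-\omega_{ii}\Pi u_i-Q\Lambda_i\Pi u_i.$$
The square of the first expression is at most $C\Pi_{ii}\lambda_n/K$. The squared norm of the second is at most $C\Pi_{ii}/K^2$. Substitute these expressions in
$$s_i-\tilde s_i=2(\ell_i)_ie_i+(\Gamma_i)_{ii}e_i^2+2e_i\sum_{l\ne i}(\Gamma_i)_{il}e_l.$$
Independence and the sixth moment bound give
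$$s_i-\tilde s_i=\omega_{ii}(e_i^2+2\nu_ie_i)+\zeta_i,\qquad E\left[(1+z_i^2)\zeta_i^2\right]\le C\Pi_{ii}\lambda_n/K.\tag{17}$$
Since $\sum_i\Pi_{ii}=q$, the mean of the left side of (2) is at most $C\sum_i\omega_{ii}^2(1+\nu_i^2)+Cq\lambda_n/K=o(\rho_n)$. Thus Assumption 5 holds.

By Theorem 1, it remains to verify Assumption 4. We use the bounds
$$|a_i-1|\le C|\sqrt{s_i}-\sigma_i|,\qquad\left|\sqrt{s_i}-\|\Lambda_i^{1/2}e\|\right|\le\|\Lambda_i^{1/2}(\nu-\Pi e)\|.\tag{18}$$

**Step 3: consistency under Assumption 6.** The last expression in (18) is at most $\max_l|\nu_l|+CK^{-1/2}\|\Pi e\|$. This is $o_p(1)$ because $E\|\Pi e\|^2\le c_1q$.

Choose $\chi_n$ with $\chi_n/n^{2/p}\to\infty$ and $\chi_n\log n=o(K)$. Then $P(\max_le_l^2>\chi_n)\to0$, and truncating $e_l^2$ at $\chi_n$ changes its mean by $o(1)$, uniformly in $l$. The terms $\omega_{il}\min(e_l^2,\chi_n)$ are bounded by $C\chi_n/K$, and their variances sum to at most $C/K$. By Bernstein's inequality, their sum deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c_\varepsilon K/\chi_n)=o(1/n)$, for some $c_\varepsilon>0$.

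A union bound gives uniform convergence of $s_i$. Since $|\sqrt{s_i}-\sqrt{\tilde s_i}|\le C|e_i|/\sqrt K$, we obtain
$$\max_i|s_i-\sigma_i^2|+\max_i|\tilde s_i-\sigma_i^2|\to_p0.\tag{19}$$
This implies Assumption 4.

**Step 4: consistency under Assumption 7.** The bound on the column sums gives
$$n^{-1}\sum_i\|\Lambda_i^{1/2}(\nu-\Pi e)\|^2\le Cn^{-1}\|\nu-\Pi e\|^2\to_p0.$$
Also $\|\Lambda_i^{1/2}e\|^2$ has mean $\bar\sigma_i^2$ and variance at most $C/K$. As $|x-\sigma_i|\le C|x^2-\sigma_i^2|$ for $x\ge0$, (18) yields $n^{-1}\sum_i(a_i-1)^2\to_p0$. The $a_i$ lie in $[c_0/c_1,c_1/c_0]$, so
$$\Delta_n\le\frac Tn\sum_i(a_i-1)^2+C\max_m\frac1{r_m}\sum_ir_{mi}1\{nr_{mi}>Tr_m\}.$$
Let $n\to\infty$ and then $T\to\infty$, and use (5). □

### A.4 Proofs of Theorem 3 and Proposition 1

Let $\mathbf 1$ be the vector of ones.

**Lemma 4.** *Suppose that $\Omega=I_n$, $P_1\mathbf 1=\mathbf 1$ and $\|D\|_{op}\to_p0$. Suppose also that $Dz=\beta_n\mathbf 1+v+\bar v$, where $\beta_n$ is nonrandom, $\|v\|_*\to_p0$ and $\|\bar v\|^2=o_p(\rho_n+n\beta_n^2)$. Then $L^F(W)/(R(W)+n\beta_n^2)\to_p1$ uniformly over $\mathcal H_M^\tau$.*

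*Proof.* Since $V_mA\mathbf 1=\mathbf 1$, identity (13) gives
$$g_m-\beta_n\mathbf 1=V_m(v+\bar v-\beta_nD\mathbf 1-Df_m).$$
By Lemma 2(i), its squared norm is $o_p(r_m+n\beta_n^2)$, uniformly in $m$. Thus (16) gives $\|g-\beta_n\mathbf 1\|^2=o_p(R(W)+n\beta_n^2)$, uniformly over $\mathcal H_M^\tau$.

Next, $\mathbf 1'f_m=\mathbf 1'z$ for all $m$, so
$$\|f+\beta_n\mathbf 1\|^2=L(W)+n\beta_n^2+2\beta_n\mathbf 1'z.$$
Lemma 2(ii) and (16) give $L(W)/R(W)\to_p1$ uniformly. The last term is $O_p(\sqrt n|\beta_n|)$. It is negligible because $2\sqrt n|\beta_n|\le(R(W)+n\beta_n^2)/\sqrt{R(W)}$ and $R(W)\ge\tau^2\rho_n\to\infty$. Since $L^F(W)=\|f+g\|^2$, the claim follows. □

*Proof of Theorem 3.* Here $e=z$ and $\lambda_n\to1$. Use the $\tilde a_i$ of Section A.3. Step 1 of that proof, (17) and (19) do not use the second part of (6). So condition (b) and (11) hold, and Lemma 3(ii) gives $\|\tilde Dz\|_*\to_p0$. Also $\|D\|_{op}\to_p0$ by (19).

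By (19), with probability tending to one neither $s_i$ nor $\tilde s_i$ is clipped for any $i$. On that event, (17) gives
$$(a_i-\tilde a_i)z_i=-\frac1{s_i\tilde s_i}\left(\frac{z_i^3}K+\frac{2\nu_iz_i^2}K+z_i\zeta_i\right).$$
The three terms in parentheses define vectors with norms $O_p(\sqrt n/K)$, $o_p(\sqrt n/K)$ and $O_p(\sqrt{q/K})=o_p(1)$. Moreover $s_i\tilde s_i\to_p1$ uniformly in $i$. Hence
$$Dz=-\frac\gamma K\mathbf 1+\tilde Dz-x+\bar v,\qquad x_i=\frac{z_i^3-\gamma}K,\qquad\|\bar v\|=o_p(1+\sqrt n/K).$$
The $x_i$ are independent and centered, with variances at most $C/K^2$. Lemma 3(i) gives $\|x\|_*\to_p0$, and Lemma 4 with $\beta_n=-\gamma/K$ proves (7).

If $n/K^2=o(\rho_n)$, Theorem 2 gives (3). Otherwise, $\gamma^2n/K^2\ge c\rho_n$ along a subsequence, for some $c>0$. As $\mathcal W_n$ contains the unit vectors, $\inf_{\mathcal W_n}R\le\rho_n$. Along that subsequence, (7) gives
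$$\inf_{\mathcal W_n}L^F\ge(1+c+o_p(1))\inf_{\mathcal W_n}R.$$
Since $\inf_{\mathcal W_n}L/\inf_{\mathcal W_n}R\to_p1$, both limits in (3) fail for every choice of weights. □

*Proof of Proposition 1.* Here $a_i=1+\delta_nz_i$ and $z_i^2=1$, so $Dz=\delta_n\mathbf 1$. Apply Lemma 4 with $\beta_n=\delta_n$ and $v=\bar v=0$. The last paragraph of the preceding proof then applies. □

### A.5 Proof of Proposition 2

*Proof.* For $u\in[0,1]$, let $\varphi_m(u)=u\|b_m\|^2+(1-u)k_m$ and $\varphi=\min_m\varphi_m$. The function $\varphi$ is concave and nonnegative. For $W\in\mathcal H_M$, let $m(u)=\min\{m:w_1+\dots+w_m\ge u\}$. This function is nondecreasing, so (1) becomes
$$R_\Omega(W)=2\int_0^1\varphi_{m(u)}(u)\,du\ge2\int_0^1\varphi(u)\,du.$$

Put $x_j=(2j-1)/(2N)$ for $j=1,\dots,N$, and $\bar\varphi=N^{-1}\sum_j\varphi(x_j)$. The slopes of the $\varphi_m$ are nonincreasing in $m$, so the smallest minimizer of $\varphi_m(x_j)$ is nondecreasing in $j$. Giving weight $1/N$ to each of these $N$ minimizers defines an element of $\mathcal H_M(N)$. Its risk is $2\bar\varphi$, because each $\varphi_m$ is affine.

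By concavity, $\varphi$ lies above the polygon through $(0,0)$, the points $(x_j,\varphi(x_j))$ and $(1,0)$. Concavity also gives $\varphi(x_1)+\varphi(x_N)\le2\bar\varphi$. Therefore
$$\int_0^1\varphi(u)\,du\ge\bar\varphi-\frac{\varphi(x_1)+\varphi(x_N)}{4N}\ge\left(1-\frac1{2N}\right)\bar\varphi,$$
which proves the inequality.

For each fixed $N$, Theorem 1 gives $L_\Omega^F(\hat W_\Omega)/\inf_{\mathcal H_M(N)}R_\Omega\to_p1$. Choose increasing integers $n_N$ such that, for $n\ge n_N$, this ratio is within $1/N$ of one with probability at least $1-1/N$. Then $N_n=\max\{N:n_N\le n\}$ has the stated property. □

## References

Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Carroll, R. J. (1982): "Adapting for Heteroscedasticity in Linear Models," *Annals of Statistics*, 10, 1224–1233.

Chen, Q., V. Syrgkanis and M. Austern (2022): "Debiased Machine Learning without Sample-Splitting for Stable Estimators," *Advances in Neural Information Processing Systems*, 35.

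Cheng, T.-C. F., C.-K. Ing and S.-H. Yu (2015): "Toward Optimal Model Averaging in Regression Models with Time Series Errors," *Journal of Econometrics*, 189, 321–334; arXiv:1503.06401.

Cui, B. and Y. Yang (2026): "Non-Nested Least-Squares Model Averaging: Oracle Improvement and Adaptive Candidate Model Construction," arXiv:2611.40981.

Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002): *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Hansen, B. E. (2007): "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Kneip, A. (1994): "Ordered Linear Smoothers," *Annals of Statistics*, 22, 835–866.

Li, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Annals of Statistics*, 15, 958–975.

Liu, Q., R. Okui and A. Yoshimura (2013): "Generalized Least Squares Model Averaging," KIER Discussion Paper No. 855, Kyoto University.

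Liu, Q., R. Okui and A. Yoshimura (2016): "Generalized Least Squares Model Averaging," *Econometric Reviews*, 35, 1692–1752.

Newey, W. K. and J. M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Peng, J. (2025): "Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

Peng, J., Y. Li and Y. Yang (2025): "On Optimality of Mallows Model Averaging," *Journal of the American Statistical Association*; arXiv:2309.13239.

Robinson, P. M. (1987): "Asymptotically Efficient Estimation in the Presence of Heteroskedasticity of Unknown Form," *Econometrica*, 55, 875–891.

Schick, A. (1986): "On Asymptotically Efficient Estimation in Semiparametric Models," *Annals of Statistics*, 14, 1139–1151.

Stone, C. J. (1977): "Consistent Nonparametric Regression," *Annals of Statistics*, 5, 595–620.

Wan, A. T. K., X. Zhang and G. Zou (2010): "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156, 277–283.

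Whittle, P. (1960): "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and its Applications*, 5, 302–305.

Zhang, X. (2021): "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.
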